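# Two Boolean Atoms per Component: The Cost of Boolean Factors in Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean canonical polyadic (CP) decomposition writes a tensor as a sum of rank-one atoms, each with a 0/1 factor. We ask how many such atoms are needed to represent exactly a real tensor of rank $R$ whose shortest mode has length $d$. One generic component needs $d$ atoms, which suggests the answer $dR$. We show that the components can share almost all of this cost. For fixed $d$ and growing $R$, almost every sum of $R$ rank-one tensors is a sum of $(2+o(1))R$ Boolean atoms, and every such sum needs at most $(4+o(1))R$. The Boolean factors do not depend on the tensor. The constant $2$ is optimal as $d\to\infty$, and for an alphabet of $q$ values the optimal constant is $q/(q-1)$. These bounds take effect when $R$ is exponential in $d$. A second construction saves a polynomial factor at smaller ranks: every $n\times n\times n$ tensor of rank $n$ is a sum of at most $5n^{1.95}$ Boolean atoms.

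## 1 Introduction

Tensor decompositions explain multi-way data by a few latent components. Chang, Zheng, Yen, Ravikumar and Yu [1] require one factor of each component to be a 0/1 vector, so that it records where or when the component is active. They fit this model to neural recordings and compare it with ordinary CP decomposition as a function of the number of atoms. Their comparison raises a basic question: *how many Boolean atoms is an ordinary component worth?*

The difficulty is that a Boolean vector has no continuous parameters. A generic vector in $\mathbb R^d$ is not in the span of fewer than $d$ Boolean vectors. Converting $R$ components separately therefore costs $dR$ atoms. Rounding can be cheaper, but it is inexact and its cost grows with the precision.

We convert the components jointly, and move all real parameters of one mode into the other two. Our contributions are the following.

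- For almost every tensor of rank $R$, we construct an exact decomposition with $(2+o(1))R$ Boolean atoms. With $q$ allowed values, $(\frac q{q-1}+o(1))R$ atoms suffice. Twice as many suffice for every tensor of rank $R$ (Theorem 1).
- For all $d$ and $R$, we prove the bound $5dR/\min(d,R)^{1/20}$. It improves to $O(d^{1/2+\epsilon}R)$ when $R$ exceeds a fixed power of $d$ (Theorem 2).
- We show that $\frac q{q-1}$ is optimal up to a factor $1-1/d$, even if discrete factors may occur in all three modes. Some exceptional tensors need $\frac83(1-1/d)R$ Boolean atoms (Theorem 3).

## 2 Related Work

**Decompositions with discrete factors.** Exact results for these models concern the uniqueness or recovery of Boolean or sign factors that are assumed to exist [1–4]. For general inputs, the semidiscrete decomposition [5], the cut decomposition [6] and the matching pursuit of [1] give approximations whose length depends on the accuracy. The Boolean and binary ranks of 0/1 matrices [7] constrain every factor and are different notions. We know of no earlier bound for our question that improves on the order $dR$.

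**Tensor rank and bilinear complexity.** Ranks of tensors with two slices are described by the theory of matrix pencils [8]. Buczyński and Michałek [9] recently determined the maximal rank asymptotically for formats of fixed proportions. Bounds for a whole format cannot give our results, because a general $d\times R\times R$ tensor needs $\Omega(R\min(d,R))$ terms even without constraints. Our savings are an instance of mass production, in the spirit of Uhlig's theorem for circuits [10].

**Sources of the techniques.** Evaluation and interpolation are standard in bilinear complexity [11]. For one slice and $q=2$, our bidiagonal operators are a familiar device for writing a matrix as a combination of two idempotents; see [12]. The first identity in Section 4.2 also underlies fast symmetric matrix–vector multiplication [13]. We split a Kronecker power into two binomial tails, as in work on progression-free sets [14] and matrix rigidity [15]. The dense graphs with large induced matchings of [16] suggested that a polynomial saving was possible. Our lower bounds use the connection between bilinear algorithms and codes [11] and Plotkin's averaging argument [17]. The proofs below are self-contained.

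**Preliminary.** All spaces are real. Tensors have format $d_1\times d_2\times d_3$, and we write $d=d_1$. The upper bounds are best when this is the shortest mode. The vectors $e_i$ are coordinate vectors, and $\mathbb N$ includes $0$. For $y\in\mathbb R^d$, the matrix $\mathcal X(y)=\sum_i y_i\mathcal X_{i::}$ is a combination of the slices of $\mathcal X$. We study tensors

$$\mathcal X=\sum_{r=1}^R a_r\otimes b_r\otimes c_r. \tag{1}$$

"Almost every" refers to Lebesgue measure on the factors in (1).

## 3 Tensor Rank with Boolean Factors

### 3.1 Boolean CP Rank

Fix an alphabet $S\subset\mathbb R$ with $q\ge2$ elements. An *$S$-atom* is an outer product of three vectors, at least one of which has all its entries in $S$. Let $\operatorname{rank}_S(\mathcal X)$ be the least number of $S$-atoms with sum $\mathcal X$. For $S=\{0,1\}$ these are the atoms of [1], and we write $\operatorname{rank}_{\mathbb B}$.

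Since $S^d$ spans $\mathbb R^d$, the tensor (1) has $\operatorname{rank}_S(\mathcal X)\le dR$. For $R=1$ and $d=\min_i d_i$, equality holds almost everywhere. Indeed, the discrete factors of fewer than $d$ atoms span one of finitely many proper subspaces in each mode. Passing to the three quotients kills all these atoms, but does not kill a generic rank-one tensor.

### 3.2 Reduction to Diagonal Pencils

For a list $a=(a_1,\dots,a_R)$ of vectors in $\mathbb R^d$, put $D_a(y)=\operatorname{diag}(\langle a_r,y\rangle)_{r\le R}$. We say that a list $z=(z_1,\dots,z_N)$ *covers* $a$ if there are $R\times N$ matrices $U,W$ with

$$D_a(y)=U D_z(y)W^\top\qquad\text{for all }y\in\mathbb R^d. \tag{2}$$

In terms of the columns $u_l,w_l$, this says $\sum_r a_r\otimes e_r\otimes e_r=\sum_l z_l\otimes u_l\otimes w_l$. Hence $z$ covers $a$ if and only if there are $w_1,\dots,w_N\in\mathbb R^R$ with

$$a_r\otimes e_r\in\operatorname{span}\{z_l\otimes w_l:l\le N\}\qquad\text{for every }r. \tag{3}$$

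Let $B$ and $C$ have columns $b_r$ and $c_r$. Applying them in modes 2 and 3 gives

$$\mathcal X=\sum_{l=1}^N z_l\otimes Bu_l\otimes Cw_l. \tag{4}$$

It therefore suffices to find short covering lists in $S^d$.

## 4 Joint Conversion of Components

### 4.1 Conversion by Interpolation

We build a line of matrix pencils. At $q$ points of the line, the pencil is diagonalizable with joint eigenvalues in $S^d$. At every other point, it represents multiplication of polynomials by a linear form. Polynomials can be evaluated at arbitrary real points, and this is how the vectors $a_r$ enter.

List $S$ as $s_0,\dots,s_{q-1}$ and extend the sequence periodically. For $m\ge1$, let $K_m=\{k\in\mathbb N^d:|k|\le m\}$, where $|k|=\sum_jk_j$. Let $H$ have basis $(\xi_k)_{k\in K_m}$, and let $H'$ be spanned by the $\xi_k$ with $|k|<m$. Set $\xi_k=0$ for $|k|>m$. Define operators on $H$ by

$$Y_j(\lambda)\xi_k=s_{k_j}\xi_k+(\lambda-s_{k_j})\xi_{k+e_j},\qquad Y(\lambda,y)=\sum_{j=1}^d y_jY_j(\lambda). \tag{5}$$

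Our discrete factors are $z_k=(s_{k_1},\dots,s_{k_d})$. In the Boolean case they are simply $k\bmod 2$.

For $t\in\mathbb R^d$ and $\lambda\notin S$, define $\phi(t,\lambda)\in\mathbb R^{K_m}$ by

$$\phi_k(t,\lambda)=\prod_{j=1}^d\ \prod_{i=0}^{k_j-1}\frac{t_j-s_i}{\lambda-s_i}. \tag{6}$$

Let $L_s$, $s\in S$, be the Lagrange polynomials for the nodes $S$. Finally, let $V$ be the space of $H'$-valued polynomials $v(\lambda)$ of degree at most $q-2$. Its dimension is

$$n=(q-1)\binom{m+d-1}{d}.$$

> **Algorithm 1: JointConversion**
>
> **Input:** generic $a_1,\dots,a_n\in\mathbb R^d$. **Output:** a covering list and the matrices in (2).
>
> 1. For $s\in S$, form the matrix $G_s$ with columns $\prod_j L_{s_{k_j}}(Y_j(s))\,\xi_k$, for $k\in K_m$.
> 2. Choose generic $\lambda_1,\dots,\lambda_n\notin S$ and put $\phi^{(r)}=\phi(a_r,\lambda_r)$.
> 3. Solve $\langle\phi^{(r)},v_{r'}(\lambda_r)\rangle=\delta_{rr'}$ for $v_1,\dots,v_n\in V$.
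> 4. For each $(s,k)\in S\times K_m$, output $z_k$ and the columns
> $$u_{s,k}=\big(L_s(\lambda_r)\langle\phi^{(r)},G_s\xi_k\rangle\big)_{r\le n},\qquad w_{s,k}=\big((G_s^{-1}v_r(s))_k\big)_{r\le n}.$$

### 4.2 Conversion by Kronecker Powers

Algorithm 1 reaches constant overhead only on batches of exponential size. For smaller batches we start from the identity

$$a\otimes e_r=(a\otimes e_r+e_r\otimes a)-e_r\otimes a. \tag{7}$$

The first term is symmetric, so it lies in a subspace of about half the full dimension that is shared by all $r$. The second term has a Boolean first factor. The product rule gives another identity of this kind. For a polynomial $g$ and the linear form $y(t)=\langle y,t\rangle$,

$$\langle a,y\rangle\,g(r)=\partial_a(yg)(r)-\langle r,y\rangle\,\partial_ag(r). \tag{8}$$

In a Kronecker power of either identity, every term has many factors of the first kind or many of the second kind. Each alternative is covered by an exponentially small fraction of a product basis. Kronecker products of Boolean vectors are Boolean, so (3) yields a short Boolean covering list.

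## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 1 (Constant overhead).** *Let $d,m,R\ge1$, let $n=(q-1)\binom{m+d-1}{d}$, and put*

$$N=q\binom{m+d}{d}\Big\lceil\frac Rn\Big\rceil\le\frac q{q-1}\Big(1+\frac dm\Big)(R+n).$$

*There is a list $z$ of $N$ vectors in $S^d$, depending only on $S,d,m,R$, with the following properties.*

*(a) It covers every $a$ outside a proper algebraic subset of $\mathbb R^{dR}$. For these $a$ and all $b_r,c_r$, the tensor (1) has $\operatorname{rank}_S(\mathcal X)\le N$.*

*(b) Two copies of $z$ cover every $a$. Thus every tensor of rank at most $R$ has $\operatorname{rank}_S(\mathcal X)\le2N$.*

For fixed $d$ and $q$, taking $m=\lceil R^{1/(d+1)}\rceil$ gives

$$N=\frac q{q-1}R+O\big(R^{d/(d+1)}\big).$$

For an explicit Boolean bound, let $0<\epsilon\le1$, $\eta=\epsilon/12$ and $m=\lceil d/\eta\rceil$. Then $n\le(2e/\eta)^d$. If $R\ge(66/\epsilon)^{d+1}$, we have $n\le\eta R$, and so $N\le(2+\epsilon/2)R$.

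**Remark.** By (a), every tensor of rank at most $R$ is a limit of sums of $N$ atoms. For any data and any continuous loss, the infimal loss with $N$ atoms is therefore at most the infimal loss with $R$ ordinary components. This holds with the Boolean factors fixed before the data are seen. In this range, a good Boolean fit is not by itself evidence of Boolean structure.

**Theorem 2 (Polynomial savings).** *Let $\mathcal X$ have rank at most $R$, and let $d\ge2$.*

*(a) We have $\operatorname{rank}_{\mathbb B}(\mathcal X)\le 5dR/\min(d,R)^{1/20}$.*

*(b) For each $\epsilon>0$ there are constants $C_\epsilon,K_\epsilon$ such that $\operatorname{rank}_{\mathbb B}(\mathcal X)\le C_\epsilon d^{1/2+\epsilon}R$ whenever $R\ge d^{K_\epsilon}$.*

Here too, the Boolean factors all lie in mode 1 and do not depend on $\mathcal X$.

### 5.2 Lower Bounds

The next theorem allows discrete factors in all three modes.

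**Theorem 3 (Optimality).**

*(a) Let $d\ge2$ and $d_2,d_3\ge3R$. For almost every $\mathcal X$ of the form (1),*

$$\operatorname{rank}_S(\mathcal X)\ge\frac q{q-1}\Big(1-\frac1d\Big)R,$$

*and $\mathcal X$ is not a limit of tensors violating this bound.*

*(b) Let $d\ge3$ and $d_2,d_3\ge4R$. Some tensor of rank $R$ has $\operatorname{rank}_{\mathbb B}(\mathcal X)\ge\frac83(1-\frac1d)R$.*

Under the hypotheses of (a), almost every tensor (1) therefore satisfies

$$\frac q{q-1}\Big(1-\frac1d\Big)\le\frac{\operatorname{rank}_S(\mathcal X)}{\operatorname{rank}(\mathcal X)}\le\frac q{q-1}+O_{d,q}\big(R^{-1/(d+1)}\big).$$

The limiting cost depends only on the size of the alphabet. Part (b) shows that for $d\ge5$ the exact bound $(2+o(1))R$ cannot hold for every tensor.

**Computational Complexity.** Given the decomposition (1), both constructions consist of forming explicit matrices and solving linear systems. They use a number of arithmetic operations polynomial in the sizes of the input and output. We make no claim about numerical conditioning.

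## 6 Examples

The table evaluates Theorem 1(a) for $d=8$ and one batch, so that $R=n$. The entries are exact counts from the formula, not experimental results. Separate conversion uses eight atoms per component in every row.

| Alphabet | $m$ | Components $R$ | Atoms $N$ | $N/R$ |
|---|---|---|---|---|
| $\{0,1\}$ | 8 | 6,435 | 25,740 | 4 |
| $\{0,1\}$ | 16 | 490,314 | 1,470,942 | 3 |
| $\{-1,0,1\}$ | 8 | 12,870 | 38,610 | 3 |
| $\{-1,0,1\}$ | 16 | 980,628 | 2,206,413 | 2.25 |

## 7 Conclusion

A generic component costs $d$ Boolean atoms on its own, and asymptotically two when it is converted together with many others. With $q$ allowed values the sharp cost is $q/(q-1)$. We have not determined the worst-case constant for exact Boolean representation, which lies between $8/3$ and $4$. We also do not know whether constant overhead is possible when $R$ is polynomial in $d$.

## 8 Appendix

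### A. Proof of Theorem 1

Write $z^0=(z_k)_{k\in K_m}$. The first lemma describes the pencil (5) at the points of $S$.

**Lemma 1.** *For $s\in S$, the matrix $G_s$ is invertible and $Y(s,y)=G_sD_{z^0}(y)G_s^{-1}$.*

*Proof.* First regard (5) as acting on the space with basis $(\xi_k)_{k\in\mathbb N^d}$. There $Y_j(\lambda)$ changes only the index $k_j$, with coefficients depending only on $k_j$. Hence $Y_1(\lambda),\dots,Y_d(\lambda)$ commute. The span of the $\xi_k$ with $|k|>m$ is invariant, so they also commute on the quotient $H$.

Let $f(t)=\prod_{\sigma\in S}(t-\sigma)$. By (5),

$$(Y_j(\lambda)-s_{k_j})\xi_k=(\lambda-s_{k_j})\xi_{k+e_j}.$$

Any $q$ consecutive terms of $(s_i)$ run through $S$. Applying this relation $q$ times gives $f(Y_j(\lambda))\xi_k=f(\lambda)\xi_{k+qe_j}$. Thus $f(Y_j(s))=0$.

For $\sigma\in S$, the polynomial $(t-\sigma)L_\sigma(t)$ is a multiple of $f$. By commutativity, column $k$ of $G_s$ is therefore killed by $Y_j(s)-s_{k_j}$ for every $j$. This gives $Y(s,y)G_s=G_sD_{z^0}(y)$. Since $L_\sigma(\sigma)=1$, that column is $\xi_k$ plus a combination of $\xi_{k'}$ with $|k'|>|k|$. So $G_s$ is unitriangular. ∎

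The second lemma describes the pencil at all other points.

**Lemma 2.** *For $t\in\mathbb R^d$, $\lambda\notin S$ and $x\in H'$,*

$$\langle\phi(t,\lambda),Y(\lambda,y)x\rangle=\langle t,y\rangle\,\langle\phi(t,\lambda),x\rangle.$$

*Moreover, the functionals $\ell_{t,\lambda}(v)=\langle\phi(t,\lambda),v(\lambda)\rangle$ span $V^*$.*

*Proof.* For $|k|<m$, definition (6) gives

$$s_{k_j}\phi_k+(\lambda-s_{k_j})\phi_{k+e_j}=s_{k_j}\phi_k+(t_j-s_{k_j})\phi_k=t_j\phi_k.$$

This is the identity for $x=\xi_k$ and $y=e_j$, and the general case follows by linearity.

Suppose that every $\ell_{t,\lambda}$ vanishes on $v$. For fixed $\lambda\notin S$, the polynomials $\phi_k(\cdot,\lambda)$ have distinct leading monomials $t^k$, so they are linearly independent. Hence $v(\lambda)=0$ for all $\lambda\notin S$, and $v=0$. ∎

We now prove the theorem.

*Proof.* (a) Suppose first that $R=n$. By Lemma 2, the determinant of $\ell_{a_1,\lambda_1},\dots,\ell_{a_n,\lambda_n}$ is not identically zero. It is polynomial in the $a_r$ and rational in the $\lambda_r$. Thus, for $a$ outside a proper algebraic subset, it is nonzero for generic $\lambda_1,\dots,\lambda_n$. The dual basis $v_1,\dots,v_n$ in step 3 of Algorithm 1 then exists.

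The vector $Y(\lambda,y)v_{r'}(\lambda)$ is a polynomial in $\lambda$ of degree at most $q-1$, so it is determined by its values on $S$. Using Lemma 2, Lagrange interpolation and Lemma 1 in turn,

$$\begin{aligned}
\langle a_r,y\rangle\,\delta_{rr'}
&=\big\langle\phi^{(r)},Y(\lambda_r,y)v_{r'}(\lambda_r)\big\rangle\\
&=\sum_{s\in S}L_s(\lambda_r)\big\langle\phi^{(r)},Y(s,y)v_{r'}(s)\big\rangle\\
&=\sum_{s\in S}\sum_{k\in K_m}(u_{s,k})_r\,\langle z_k,y\rangle\,(w_{s,k})_{r'}.
\end{aligned}$$

This is (2). Hence $q$ copies of $z^0$, which contain $q\binom{m+d}d$ vectors, cover $a$.

For general $R$, divide $a$ into $\lceil R/n\rceil$ batches and fill the last batch with generic vectors. The exceptional lists are those for which some batch determinant vanishes identically in the $\lambda_r$ and the added vectors. They form a proper algebraic subset. Take the direct sum of the identities (2) and delete the added rows and columns. The inequality for $N$ follows from $\binom{m+d}d=(1+\frac dm)\binom{m+d-1}d$, and (4) gives the bound on $\operatorname{rank}_S$.

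(b) Given any $a$, choose $g\in\mathbb R^{dR}$ such that both $g$ and $a+g$ avoid the exceptional set. This is possible because two proper algebraic subsets do not fill $\mathbb R^{dR}$. Apply (a) to both terms of $D_a(y)=D_{a+g}(y)-D_g(y)$. ∎

### B. Proof of Theorem 2

Call $z\otimes w$ a *Boolean product* if $z$ is a 0/1 vector. A *splitting* of $\mathbb R^{d_0}\otimes\mathbb R^{n_0}$ with densities $(\alpha,\beta)$ consists of

- a subspace $P$ of dimension $\alpha d_0n_0$ spanned by Boolean products, and
- subspaces $Q_1,\dots,Q_{n_0}\subseteq\mathbb R^{d_0}$, each of dimension $\beta d_0$ and spanned by Boolean vectors,

such that

$$\mathbb R^{d_0}\otimes e_r\subseteq P+Q_r\otimes\mathbb R^{n_0}\qquad\text{for every }r. \tag{9}$$

**Lemma 3.** *Suppose that a splitting exists with $\alpha,\beta>0$ and $\alpha+\beta<1$. Put*

$$\theta=\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}.$$

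*For each $h\ge0$, a single list of at most $(\theta d_0n_0)^h$ Boolean vectors covers every list of $n_0^h$ vectors in $\mathbb R^{d_0^h}$.*

*Proof.* The case $h=0$ is trivial. Choose a basis of $P$ consisting of Boolean products, and extend it to a basis of $\mathbb R^{d_0}\otimes\mathbb R^{n_0}$ using vectors $e_i\otimes e_r$. Likewise, extend a Boolean basis of each $Q_r$ to a basis of $\mathbb R^{d_0}$ using coordinate vectors. Identify $(\mathbb R^{d_0}\otimes\mathbb R^{n_0})^{\otimes h}$ with $\mathbb R^{d_0^h}\otimes\mathbb R^{n_0^h}$. Tensor products of Boolean products are then Boolean products.

Fix an integer $\tau$. Let $\mathcal P$ be the set of $h$-fold products of vectors from the first basis with at most $\tau$ factors outside $P$. For $\rho=(r_1,\dots,r_h)$, take the product of the bases attached to $Q_{r_1},\dots,Q_{r_h}$. Let $\mathcal Q_\rho$ consist of its vectors for which the $i$-th factor lies in $Q_{r_i}$ for more than $\tau$ indices $i$.

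By (9),

$$\mathbb R^{d_0^h}\otimes e_\rho\subseteq\bigotimes_{i=1}^h\big(P+Q_{r_i}\otimes\mathbb R^{n_0}\big).$$

Expand the right side into $2^h$ summands. A summand that takes the second space in at most $\tau$ positions lies in $\operatorname{span}\mathcal P$. Every other summand lies in $\operatorname{span}(\mathcal Q_\rho)\otimes\mathbb R^{n_0^h}$. For any list $(a_\rho)$ we can therefore find vectors $w_{\rho,z}$ with

$$a_\rho\otimes e_\rho\in\operatorname{span}\mathcal P+\sum_{z\in\mathcal Q_\rho}z\otimes w_{\rho,z}.$$

By (3), the Boolean factors of $\mathcal P$ together with all the lists $\mathcal Q_\rho$ cover $(a_\rho)$. Their number is

$$|\mathcal P|+\sum_\rho|\mathcal Q_\rho|=(d_0n_0)^h\Big[\sum_{i\le\tau}\binom hi x_i+\sum_{i>\tau}\binom hi x_i'\Big],$$

where $x_i=(1-\alpha)^i\alpha^{h-i}$ and $x_i'=\beta^i(1-\beta)^{h-i}$. Since $\alpha+\beta<1$, the ratio $x_i/x_i'$ increases with $i$. We can thus choose $\tau$ so that the bracket equals

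$$\sum_i\binom hi\min(x_i,x_i')\le\sum_i\binom hi\sqrt{x_ix_i'}=\theta^h.\qquad∎$$

*Proof of (a).* Take $d_0=n_0=32$. Let $P$ be the space of symmetric matrices, which is spanned by the products $z\otimes z$ with $z$ Boolean of weight one or two. Let $Q_r=\operatorname{span}(e_r)$. Identity (7) gives (9), with $\alpha=33/64$ and $\beta=1/32$. Here

$$\theta=\frac{\sqrt{1023}+\sqrt{31}}{\sqrt{2048}}<0.83<2^{-1/4}=32^{-1/20}.$$

By Lemma 3, for $M=32^h$, any $M$ vectors in $\mathbb R^M$ are covered by at most $M^{2-1/20}$ Boolean vectors.

Let $M$ be the largest power of $32$ not exceeding $\min(d,R)$. Divide both the $R$ components and the $d$ coordinates into groups of size at most $M$. This writes $\mathcal X$ as a sum of at most $4dR/M^2$ tensors, each with at most $M$ components and at most $M$ nonzero slices. Adding zero coordinates and deleting coordinates both preserve Boolean vectors. Hence

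$$\operatorname{rank}_{\mathbb B}(\mathcal X)\le\frac{4dR}{M^{1/20}}\le\frac{4\cdot2^{1/4}\,dR}{\min(d,R)^{1/20}}\le\frac{5dR}{\min(d,R)^{1/20}}.\qquad∎$$

*Proof of (b).* Work in $d_0$ variables, so that now $K_m\subset\mathbb N^{d_0}$. Let $\Pi_m$ be the space of polynomials of degree at most $m$. The evaluations $\mathrm{ev}_k$, $k\in K_m$, form a basis of $\Pi_m^*$. Indeed, their matrix on the polynomials $\prod_j\binom{t_j}{k_j}$ is unitriangular.

Take $m=d_0$ and $n_0=|K_{m-1}|$, so that $|K_m|=2n_0$. Identify $\mathbb R^{n_0}$ with $\Pi_{m-1}^*$ by $e_r=\mathrm{ev}_r$ for $r\in K_{m-1}$. Elements of $\mathbb R^{d_0}\otimes\mathbb R^{n_0}$ become bilinear forms in $(y,g)\in\mathbb R^{d_0}\times\Pi_{m-1}$.

The left side of (8) is the form $a\otimes e_r$. The term $\partial_a(yg)(r)$ is a linear functional of $yg\in\Pi_m$, so it is a combination of the values $\langle k,y\rangle g(k)$ with $k\in K_m$. Therefore

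$$a\otimes e_r\in\operatorname{span}\{k\otimes\mathrm{ev}_k:k\in K_m\}+r\otimes\mathbb R^{n_0}.$$

Expand each $k\in K_m$ in binary as $k=\sum_{i<\ell}2^ik^{(i)}$, where $\ell=\lceil\log_2(d_0+1)\rceil$ and the $k^{(i)}$ are Boolean. Let $P$ be spanned by all $k^{(i)}\otimes\mathrm{ev}_k$. Let $Q_r$ be spanned by the $r^{(i)}$, with coordinate vectors added to make its dimension exactly $\ell$. This is a splitting with $0<\alpha\le2\ell/d_0$ and $\beta=\ell/d_0$. Thus $\theta\le\sqrt\alpha+\sqrt\beta\le3\sqrt{\ell/d_0}$.

Fix $d_0$ so large that $3\ell<d_0$ and $3\sqrt\ell\le d_0^\epsilon$. Then $\alpha+\beta<1$ and $\theta d_0\le d_0^{1/2+\epsilon}$. Put $h=\lceil\log_{d_0}d\rceil$ and $K_\epsilon=2\log_2n_0$. Since $h\le2\log_2d$, we have $n_0^h\le d^{K_\epsilon}\le R$. Pad the vectors $a_r$ with zeros to length $d_0^h$, and apply Lemma 3 to batches of $n_0^h$ components. This gives

$$\operatorname{rank}_{\mathbb B}(\mathcal X)\le\Big\lceil\frac R{n_0^h}\Big\rceil n_0^h\,d_0^{h(1/2+\epsilon)}\le2R\,(d_0d)^{1/2+\epsilon}.\qquad∎$$

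### C. Proof of Theorem 3

We first remove the atoms whose discrete factor is in mode 2 or 3. Suppose that $d_2,d_3\ge R+N_0$. Only finitely many subspaces are spanned by at most $N_0$ vectors with entries in $S$. For almost every choice, the $b_r$ are linearly independent modulo each such subspace of $\mathbb R^{d_2}$, and the same holds for the $c_r$ in $\mathbb R^{d_3}$.

Given at most $N_0$ atoms, there are then linear maps $\mathbb R^{d_2}\to\mathbb R^R$ and $\mathbb R^{d_3}\to\mathbb R^R$ that send $b_r$ and $c_r$ to $e_r$ and kill all discrete factors in those modes. These maps depend on the atoms only through their discrete factors. They turn $\mathcal X(y)$ into $D_a(y)$, and they leave only atoms with a discrete factor in mode 1.

*Proof of (a).* Take $N_0=2R$. Choose $b_r,c_r$ as above, and assume that each $a_r$ has distinct entries. Suppose that $\mathcal X$ is a limit of sums of $N$ atoms. We may assume $N\le2R$, since otherwise the bound holds. After passing to a subsequence, the discrete factors and their modes are constant. Apply the maps above. Then $D_a(y)$ is a limit of matrices $UD_z(y)W^\top$, for a fixed list $z$ of at most $N$ vectors in $S^d$.

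For $i<j$, the matrix $D_a(e_i-e_j)$ has rank $R$. Matrix rank cannot increase in a limit, so at least $R$ vectors of $z$ differ in coordinates $i$ and $j$. On the other hand, a vector that takes each value $s\in S$ exactly $p_s$ times differs in

$$\frac12\Big(d^2-\sum_{s\in S}p_s^2\Big)\le\frac{d^2}2\Big(1-\frac1q\Big)$$

pairs of coordinates. Double counting gives $R\binom d2\le N\frac{d^2}2(1-\frac1q)$, which is the claim. ∎

*Proof of (b).* Take $N_0=3R$ and $b_r,c_r$ as above. Let all $a_r$ equal one vector $t$ whose entries are linearly independent over $\mathbb Q$. Then $\mathcal X$ has a slice of rank $R$, so its rank is $R$. Suppose that it is a sum of $N$ Boolean atoms, where we may assume $N\le3R$. Applying the maps above gives an identity with at most $N$ terms,

$$\langle t,y\rangle I_R=\sum_l\langle z_l,y\rangle\,u_lw_l^\top\qquad\text{for all }y. \tag{10}$$

For $i<j<k$, put

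$$y_0=(t_j-t_k)e_i+(t_k-t_i)e_j+(t_i-t_j)e_k.$$

Then $y_0\ne0$ and $\langle t,y_0\rangle=0$. Let $J=\{l:\langle z_l,y_0\rangle\ne0\}$.

We claim that $(w_l)_{l\in J}$ spans $\mathbb R^R$. Otherwise, choose a unit vector $x$ orthogonal to these vectors. Multiplying (10) by $x^\top$ and $x$ gives

$$t=\sum_{l\notin J}\langle u_l,x\rangle\langle w_l,x\rangle\,z_l.$$

The vectors $z_l$ with $l\notin J$ are rational and lie in $y_0^\perp$. They therefore satisfy a common nonzero rational linear equation, and so does $t$. This contradicts the choice of $t$ and proves the claim. By symmetry, $(u_l)_{l\in J}$ also spans $\mathbb R^R$.

At $y=y_0$, equation (10) reads $U_J\Delta W_J^\top=0$, where $\Delta$ is an invertible diagonal matrix and $U_J,W_J$ have rank $R$. The kernel of $U_J$ has dimension $|J|-R$ and contains the $R$-dimensional column space of $\Delta W_J^\top$. Hence $|J|\ge2R$.

The entries of $y_0$ sum to zero, so each $z_l$ with $l\in J$ is nonconstant on $\{i,j,k\}$. A Boolean vector with $p$ ones is nonconstant on $p(d-p)(d-2)/2\le d^2(d-2)/8$ triples. Summing over all triples gives

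$$2R\binom d3\le N\,\frac{d^2(d-2)}8,$$

that is, $N\ge\frac83(1-\frac1d)R$. ∎
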